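# Optimal Rates for Adaptive Independence Tests with Finitely Many Kernel Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized finite set independence criterion (NFSIC) of Jitkrittum, Szabó and Gretton gives a consistent test of independence from $J$ feature pairs tuned on held-out data. We determine how weak a dependence such a test can detect. For variables of dimensions $d_x$ and $d_y$, with $d=d_x+d_y$ and Sobolev smoothness $s>0$, the optimal $L^2$ separation rate for every fixed $J$ is $n^{-2s/(4s+d+\min(d_x,d_y))}$. One learned pair of analytic features attains it, with a chi-squared threshold, in $\mathcal O(n\log n)$ time, and without knowledge of $s$. The matching lower bound covers all kernels and all tuning rules. Gaussian kernels, however they are tuned, are worse by a power of $n$. We also strengthen the known power bound for NFSIC to a sub-Gaussian one, and find the exact rate of a variance-calibrated linear statistic when $J$ grows.

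## 1 Introduction

We study tests of the hypothesis $H_0:P_{xy}=P_xP_y$ that use a small number of features. Such a test chooses pairs of functions $(a_j,b_j)$ on a training sample. It then checks, on a fresh sample, whether $a_j(X)$ and $b_j(Y)$ are correlated. The question is how much power can be gained by learning the pairs.

For unrestricted tests the limits are known. Over Sobolev classes of smoothness $s$ in total dimension $d$, the minimax $L^2$ separation rate is $n^{-2s/(4s+d)}$. It is attained by the Hilbert–Schmidt Independence Criterion of Gretton et al. (2005) with suitable bandwidths (Albert et al., 2022; Li and Yuan, 2024). Berrett et al. (2021) and Kim et al. (2022) prove corresponding results for permutation tests based on series expansions and binning. Schrab et al. (2022) quantify the loss from subsampling the kernel matrix, and Choi et al. (2026) obtain optimal two-sample kernel tests in near-linear time. None of these optimal tests uses a bounded number of feature pairs.

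NFSIC was introduced by Jitkrittum, Szabó and Gretton (2016), henceforth JSG, building on Chwialkowski et al. (2015). JSG prove consistency against a fixed alternative (their Theorem 5) and a lower bound on the power for given features (their Theorem 7). Neither result says how good the tuned features are. Later work learns richer representations (Xu et al., 2024). For conditional independence, Fröhlich et al. (2025) express the power of learned spectral features through a representation error whose rate they leave open. We know of no earlier separation rate for NFSIC.

We strengthen both theorems of JSG. Theorem 1 gives a power bound with a Gaussian exponent, and a level guarantee that is uniform over features and null distributions. Theorems 2 and 3, our main results, replace consistency by the optimal separation rate. This rate is strictly faster than that of untuned features and strictly slower than the unrestricted rate. It depends on the smaller of the two dimensions, because $J$ feature pairs can only represent a function of $(x,y)$ of rank at most $J$. Theorem 4 shows how the gap closes as $J$ grows.

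Our test combines random sketching of a contingency table (Indyk and McGregor, 2008) with a witness estimated on held-out data (Kübler et al., 2022; Shekhar et al., 2023; Gerber et al., 2023). The lower bound uses the random-sign alternatives of Ingster (1987). To avoid moment assumptions on the features, it also uses the stability of polynomials under random restrictions (Kane, 2014; Kabanets et al., 2017). Lower bounds against polynomial threshold tests were proved for a different problem by Diakonikolas et al. (2025).

## 2 Finite Set Statistics and Separation Rates

We first treat fixed features, then learned features, and finally a growing number of features.

### 2.1 The Normalized Criterion and Its Power

Given kernels $k,l$ and test locations $(\mathbf v_j,\mathbf w_j)_{j=1}^J$, put $a_j=k(\cdot,\mathbf v_j)$ and $b_j=l(\cdot,\mathbf w_j)$. Let $\tilde a_j=a_j-\mathbb Ea_j(X)$ and $\tilde b_j=b_j-\mathbb Eb_j(Y)$. Write $\mathbf u$ and $\Sigma$ for the mean and covariance of the vector $(\tilde a_j(X)\tilde b_j(Y))_{j=1}^J$.

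**Estimator.** Take an i.i.d. sample $Z_i=(X_i,Y_i)$ of size $n\ge2$. Let $\hat u_j$ be the unbiased sample covariance of $a_j(X)$ and $b_j(Y)$. Let $\hat\Sigma$ be the empirical covariance, with divisor $n$, of the products of the features centered at their sample means. These are the estimators of JSG. For $\gamma\ge0$ the NFSIC statistic is
$$\hat\lambda_n=\sup_{\omega\in\mathbb R^J}\frac{n(\omega^\top\hat{\mathbf u})^2}{\omega^\top(\hat\Sigma+\gamma I)\omega},\qquad 0/0:=0.\tag{1}$$
It equals $n\hat{\mathbf u}^\top(\hat\Sigma+\gamma I)^{-1}\hat{\mathbf u}$ whenever the inverse exists, and it makes sense for arbitrary measurable features. Write $\Sigma_\gamma=\Sigma+\gamma I$, and let $T_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2(J)$.

**Theorem 1 (Sub-Gaussian power and uniform level).** *Let $|a_j|\le B_k$ and $|b_j|\le B_l$ for all $j$, and put $B=B_kB_l$.*

1. *Assume that $\mathbf u\ne0$ and that $\Sigma_\gamma$ is invertible. Define*
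$$\lambda_{n,\gamma}=n\mathbf u^\top\Sigma_\gamma^{-1}\mathbf u,\qquad\omega^*=\frac{\Sigma_\gamma^{-1}\mathbf u}{(\mathbf u^\top\Sigma_\gamma^{-1}\mathbf u)^{1/2}},\qquad\kappa=\sup_{x,y}\Big|\sum_j\omega_j^*\tilde a_j(x)\tilde b_j(y)\Big|.$$
*There is a universal constant $C$ such that, for all $r\ge0$ and $t\ge1$,*
$$\sqrt{\lambda_{n,\gamma}}>(\sqrt r+\sqrt{2t})\big(1+C\kappa\sqrt{t/n}\big)\quad\Longrightarrow\quad\mathbb P(\hat\lambda_n>r)\ge1-6e^{-t}.$$
2. *Fix $J$ and $B$, and let $\gamma=\gamma_n$ satisfy $n\gamma_n\to\infty$. Then $\mathbb P(\hat\lambda_n>T_\alpha)\le\alpha+o(1)$, uniformly over all such features and all distributions satisfying $H_0$.*

The proof is in Appendix A. To compare with JSG, note that $\kappa\le4B(J\|\Sigma_\gamma^{-1}\|)^{1/2}$. When $\Sigma$ is invertible, we also have $\lambda_{n,\gamma}\ge\lambda_{n,0}/(1+\gamma\|\Sigma^{-1}\|)$. Their bound is negative unless $\lambda_{n,0}-r$ is at least of order $\sqrt n/\gamma_n$. Under their assumptions, claim 1 only needs $\lambda_{n,0}$ to exceed a constant. For a fixed alternative, their error exponent is $\mathcal O(n\gamma_n^2)=o(n)$. Claim 1 gives an exponent of order $n$, even when $\gamma=0$.

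### 2.2 An Optimal Adaptive Test

Assume without loss of generality that $d_y\le d_x$. Fix $s,R>0$ and $K>1$. For a density $f$ on $[0,1]^d$ with marginals $f_x,f_y$, put $g=f-f_xf_y$. Define
$$\mathcal P(\rho)=\{f:\ f\le K,\ \|g\|_{H^s((0,1)^d)}\le R,\ \|g\|_2\ge\rho\},\qquad\rho_n=n^{-2s/(4s+d+d_y)}.$$
We observe a training sample and an independent test sample, each of size $n$.

**Definition 1 (Split NFSIC test).** A possibly randomized rule maps the training sample to $J$ pairs of measurable features and numbers $\gamma,r\ge0$. The test rejects when $\hat\lambda_n>r$ on the test sample. It is *valid* if its rejection probability under $H_0$, given the output of the rule, is at most $\alpha+o(1)$, uniformly over outputs and null distributions.

Validity is conditional on the output, as in the usual justification of sample splitting. Without this requirement, the rule could run any other test on the training sample and encode the answer in $r$.

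**Parameter Tuning.** For an integer $m$, cut $[0,1]^{d_x}$ and $[0,1]^{d_y}$ into $M_x=m^{d_x}$ and $M_y=m^{d_y}$ equal cubes, and put $M=M_xM_y$. Let $\mathbf e(x)$ and $\mathbf e'(y)$ be the indicator vectors of these cells, set to zero outside the unit cubes. Divide the training sample into three parts, each containing $\lfloor n/6\rfloor$ disjoint pairs of observations $(X,Y),(X',Y')$. Let $\hat\Delta^{(i)}_m$ be the average of $\mathbf e(X)(\mathbf e'(Y)-\mathbf e'(Y'))^\top$ over part $i$. For large $n$, proceed as follows.

1. Among the powers of two in $[\log^2n,\ n^{2/(d+d_y)}]$, choose $\hat m$ to maximize
$$\hat S_m=n\sqrt{M/(1+M_y)}\,\langle\hat\Delta^{(1)}_m,\hat\Delta^{(2)}_m\rangle_F.$$
2. At scale $\hat m$, draw $\xi$ uniformly from $[-1,1]^{M_y}$ and put $b(y)=\mathbf e'(y)^\top\xi$.
3. Let $a$ be the function $\mathbf e(x)^\top\hat\Delta^{(3)}_{\hat m}\xi$, divided by its supremum norm if that norm is nonzero.

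Thus the feature of the lower-dimensional variable is random, and the other feature is fitted to it. Each matrix has $\mathcal O(n)$ nonzero entries, so each scale costs $\mathcal O(n)$ operations after radix sorting the cell indices. There are $\mathcal O(\log n)$ scales.

These step functions can be realized, to negligible error, by kernels satisfying the kernel assumption of JSG. We use a conformal change of a Gaussian kernel (Amari and Wu, 1999).

**Proposition 1 (Realization by analytic kernels).** *Let $a,b$ be step functions at a scale $m\le n$, bounded by $1$. Let $h=n^{-10}$, let $a_h$ be the convolution of $a$ with $\mathcal N(0,h^2I)$, and set*
$$k(x,x')=\frac{(2+a_h(x))(2+a_h(x'))}{2+a_h(0)}\,e^{-h\|x-x'\|^2}.$$
*Define $l$ from $b$ in the same way. Then $k,l\le9$, and their product is analytic and characteristic. For $\gamma=(\log n)/n$, the statistic at the location $(0,0)$ differs from the statistic for $(a,b)$ by $o_P(1)$, uniformly over $a,b$ and densities $f\le K$.*

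*Proof.* The function $a_h$ is analytic and $|a_h|\le1$. The product kernel is a Gaussian kernel multiplied by $w(z)w(z')$, where $w$ is bounded and positive. Gaussian convolution is injective on finite signed measures. Equal embeddings of $P$ and $Q$ therefore force $w\,d(P-Q)=0$, so $P=Q$.

With probability $1-\mathcal O(nm\sqrt h)$, every test point is at distance at least $\sqrt h$ from the cell boundaries. At such points $k(x,0)=2+a(x)+\mathcal O(h)$, and likewise for $l$. Additive constants do not affect (1), so the two statistics differ by $\mathcal O(nh/\gamma^2)=o(1)$. ∎

**Theorem 2 (One learned location attains $\rho_n$).** *Use the features tuned above, or their analytic versions, with $J=1$, $\gamma_n=(\log n)/n$ and $r=T_\alpha$. This test is valid and does not depend on $s,R,K$. For every $\beta\in(0,1)$, $s,R>0$ and $K>1$, there is $C_0<\infty$ such that*
$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal P(C_0\rho_n)}\mathbb P_f(\hat\lambda_n>T_\alpha)\ge1-\beta.$$

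*Proof (sketch).* The random feature retains about a fraction $1/M_y$ of $\|g\|_2^2$. What remains is a problem on $M_x$ cells, where a fitted feature detects a squared signal of order $\sqrt{M_x}/n$. Balancing $M_y\sqrt{M_x}/n$ against $m^{-2s}$ gives $\rho_n^2$. Appendix B contains the full proof. ∎

The next theorem shows that no fixed number of locations does better.

**Theorem 3 (A lower bound for every tuning rule).** *Fix $J\ge1$ and $\epsilon>0$. There is $c_0>0$ such that every valid split NFSIC test with $J$ locations satisfies*
$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal P(c_0\rho)}\mathbb P_f(\hat\lambda_n>r)\le\alpha+\epsilon$$
*in each of the following cases.*

1. *The features are arbitrary, and $\rho=\rho_n$.*
2. *The features are chosen independently of the data, and $\rho=n^{-s/(2s+d)}$. For known $s$, this rate is attained by such a test with $J=1$.*
3. *The kernels are Gaussian, with arbitrarily tuned bandwidth matrices and locations, and $\rho=(n\log^2n)^{-s/(2s+d)}$.*

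*Proof (sketch).* Under a random-sign prior, the posterior mean of $g$ has small operator norm. It therefore correlates weakly with every function of bounded rank. The event $\{\hat\lambda_n>r\}$ is determined by the signs of boundedly many polynomials, and we show that weak correlations rarely change these signs. Appendix C contains the full proof. ∎

Theorem 3 needs no boundedness, moment or invertibility assumption. It uses validity only under the uniform distribution.

### 2.3 A Growing Number of Locations

When $J$ grows, we consider the linear statistic $T=\sum_j\hat u_j$, with any learned weights absorbed into the features.

**Definition 2 (Variance-calibrated test).** A rule maps the training sample to $J$ pairs of square-integrable features and a threshold $t\ge0$. The test rejects when $|T|>t$. We require $\operatorname{Var}_f(T)\le\alpha t^2$ for every output of the rule and every product density $f\le K$.

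By Chebyshev's inequality, such a test has level $\alpha$ over these densities for every $n$.

**Theorem 4 (The rate for every $J$).** *For any sequence $J=J_n\ge1$, let*
$$\rho_{n,J}=\max\big\{(n\sqrt J)^{-2s/(4s+d+d_y)},\ n^{-2s/(4s+d)}\big\}.$$
*For $\beta,\epsilon\in(0,1)$ there are $C_0,c_0>0$, independent of the sequence, such that the following hold for large $n$.*

1. *Some variance-calibrated test, depending on $s$ and $K$, has power at least $1-\beta$ throughout $\mathcal P(C_0\rho_{n,J})$.*
2. *Every variance-calibrated test has power at most $\alpha+\epsilon$ at some member of $\mathcal P(c_0\rho_{n,J})$.*

The proof is in Appendix D. Within this class of tests, order $n^{2d_y/(4s+d)}$ feature pairs are necessary and sufficient for the unrestricted minimax rate.

## 3 Comparison of the Tests

| Test | Optimal separation | $s=d_x=d_y=1$ |
|---|---|---|
| NFSIC, fixed $J$, untuned features | $n^{-2s/(4s+2d)}$ | $n^{-1/4}$ |
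| NFSIC, fixed $J$, tuned Gaussian kernels | at least $(n\log^2n)^{-2s/(4s+2d)}$ | at least $(n\log^2n)^{-1/4}$ |
| NFSIC, fixed $J$, learned kernels | $n^{-2s/(4s+d+d_y)}$ | $n^{-2/7}$ |
| Variance-calibrated, $J\ge n^{2d_y/(4s+d)}$ | $n^{-2s/(4s+d)}$ | $n^{-1/3}$ |

The second row covers the kernel class that JSG optimize. When $Y$ is scalar and $d_x$ is large compared with $s$, learning the kernel nearly doubles the exponent and nearly reaches the unrestricted rate.

The learned features are global, so the test location no longer marks a region of dependence. Our lower bounds concern thresholds fixed before the test sample is seen, and do not cover permutation thresholds. Theorem 4 does not determine the rate of the quadratic statistic (1) when $J$ grows.

# Supplementary Material

The symbol $\lesssim$ hides constants that depend only on fixed parameters. In Lemmas 2 and 3 and in Appendix D, these constants do not depend on $J$.

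## A Proof of Theorem 1

**Lemma 1 (Deviations in one direction).** *For $\omega\in\mathbb R^J$, let $W(x,y)=\sum_j\omega_j\tilde a_j(x)\tilde b_j(y)$ and $\sigma^2=\omega^\top\Sigma\omega$, and suppose $|W|\le\kappa$. There is a universal $C$ such that, for $t\ge1$, with probability at least $1-6e^{-t}$,*
$$\sqrt n\,\omega^\top(\hat{\mathbf u}-\mathbf u)\ge-\sigma\sqrt{2t}-C\kappa t/\sqrt n,\qquad\big|(\omega^\top\hat\Sigma\omega)^{1/2}-\sigma\big|\le C\kappa\sqrt{t/n}.$$

*Proof.* Sample covariances are invariant under shifts, so
$$\omega^\top\hat{\mathbf u}=\frac1n\sum_iW(X_i,Y_i)-U,\qquad U=\frac1{n(n-1)}\sum_{i\ne i'}W(X_i,Y_{i'}).\tag{2}$$
We have $\mathbb EW(x,Y)=\mathbb EW(X,y)=0$. Hence the sums $\sum_{i'<i}[W(X_i,Y_{i'})+W(X_{i'},Y_i)]$ are martingale differences in $i$. Given $Z_i$, each is a sum of independent centered terms bounded by $2\kappa$. Two applications of Lemma 9 give $\|U\|_p\le4p\kappa/n$ for $p\ge2$. Apply Markov's inequality with $p=2t$ to $U$, and Bernstein's inequality to the average in (2). This proves the first bound outside an event of probability $2e^{-t}$.

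Put $W_1(x)=n^{-1}\sum_iW(x,Y_i)$ and $W_2(y)=n^{-1}\sum_iW(X_i,y)$. Then $\omega^\top\hat\Sigma\omega$ is the empirical variance of the numbers $W(X_i,Y_i)-W_1(X_i)-W_2(Y_i)$. Conditioning on $Z_i$ and using Lemma 9 gives $\|W_1(X_i)\|_p\le2\kappa\sqrt{p/n}$. By Minkowski's inequality, the root mean square of the $W_1(X_i)$ obeys the same bound. The same holds for $W_2$. Both root mean squares are thus at most $C\kappa\sqrt{t/n}$ outside an event of probability $2e^{-t}$.

By Lemma 10, the empirical standard deviation of the $W(X_i,Y_i)$ is within $C\kappa\sqrt{t/n}$ of $\sigma$ outside a further event of probability $2e^{-t}$. The triangle inequality gives the second bound. ∎

*Proof of claim 1.* Take $\omega=\omega^*$. Then $\sqrt n\,\omega^\top\mathbf u=\sqrt{\lambda_{n,\gamma}}$ and $\sigma^2+\gamma\|\omega\|^2=1$. On the event of Lemma 1, the hypothesis gives
$$\sqrt n\,\omega^\top\hat{\mathbf u}>\sqrt r\,\big(1+C\kappa\sqrt{t/n}\big)\ge\sqrt r\,\big(\omega^\top(\hat\Sigma+\gamma I)\omega\big)^{1/2}.$$
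By (1), $\hat\lambda_n>r$. ∎

*Proof of claim 2.* Take any sequence of features and null distributions. Pass to a subsequence along which $\Sigma_\gamma^{-1/2}\Sigma\Sigma_\gamma^{-1/2}\to\Sigma_\infty\preceq I$. For a unit vector $v$, the direction $\omega=\Sigma_\gamma^{-1/2}v$ has $\sigma\le1$ and $\sup|W|\le4B\sqrt{J/\gamma_n}=o(\sqrt n)$.

In (2) we therefore have $\sqrt nU\to0$ in $L^2$, and Lindeberg's condition holds for the average. So $\sqrt n\,\Sigma_\gamma^{-1/2}\hat{\mathbf u}$ converges in law to $\mathcal N(0,\Sigma_\infty)$. Lemma 1 and polarization give $\Sigma_\gamma^{-1/2}(\hat\Sigma+\gamma I)\Sigma_\gamma^{-1/2}\to I$ in probability. The limit law of $\hat\lambda_n$ is thus stochastically dominated by $\chi^2(J)$, and the portmanteau theorem applies. ∎

## B Proof of Theorem 2

### B.1 Notations

At scale $m$, let $\Delta$ be the $M_x\times M_y$ matrix of cell integrals of $g$. Each $\hat\Delta=\hat\Delta_m^{(i)}$ is unbiased for $\Delta$. Both $(X,Y)$ and $(X,Y')$ have densities at most $K^2$. Hence, for every fixed matrix $H$,
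$$\operatorname{Var}\langle\hat\Delta,H\rangle_F\lesssim\frac{\|H\|_F^2}{nM},\qquad\text{and so}\qquad\mathbb E\|\hat\Delta-\Delta\|_F^2\lesssim\frac1n.\tag{3}$$

We allow a general $J$, for use in Appendix D. Let $\Xi\in\mathbb R^{M_y\times J}$ have independent entries uniform on $[-1,1]$, with columns $\xi_j$. Put
$$a_j(x)=\mathbf e(x)^\top\hat\Delta^{(3)}_m\xi_j,\qquad b_j(y)=\mathbf e'(y)^\top\xi_j,$$
$$\mu=\frac1J\sum_ju_j,\qquad v=\Big\|\frac1J\sum_ja_jb_j\Big\|_2,\qquad\Lambda=1+\frac{M_y}J,\qquad S_m=n\|\Delta\|_F^2\sqrt{M/\Lambda}.$$

### B.2 Proof

**Lemma 2 (Strength of the learned features).** *For $\beta\in(0,1)$ there are $c_1,S_0>0$, depending only on $\beta$ and $K$, with the following property. If $S_m\ge S_0$, then with probability at least $1-\beta/2$,*
$$\mu\ge c_1\|\Delta\|_F^2\qquad\text{and}\qquad n\mu^2\ge c_1S_mv^2.$$

*Proof.* Let $\mathbf L=\Xi\Xi^\top/J$. Then $\mu=\langle\hat\Delta,\Delta\mathbf L\rangle_F$ and $v^2=\|\hat\Delta\mathbf L\|_F^2/M$. By sign symmetry $\mathbb E\mathbf L^2$ is diagonal, and its entries are at most $1+M_y/(9J)\le\Lambda$. Therefore $\mathbb E\|\Delta\mathbf L\|_F^2\le\Lambda\|\Delta\|_F^2$ and $\mathbb E\|\mathbf L\|_F^2\le\Lambda M_y$.

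Put $\mu_0=\mathbb E[\mu\mid\Xi]=\|\Delta\Xi\|_F^2/J$. Apply (3) to $\mu$ and to each entry of $\hat\Delta\mathbf L$. Since $\Lambda\le2M$, we get
$$\mathbb E(\mu-\mu_0)^2\lesssim\frac{\Lambda\|\Delta\|_F^2}{nM}\lesssim\frac{\|\Delta\|_F^4}{S_m},\qquad\frac{\mathbb Ev^2}n\lesssim\frac{\Lambda(\|\Delta\|_F^2+1/n)}{nM}\lesssim\|\Delta\|_F^4\Big(\frac1{S_m}+\frac1{S_m^2}\Big).$$
Also, $\mu_0$ is a nonnegative quadratic polynomial in $\Xi$ with mean $\|\Delta\|_F^2/3$. By Lemma 11, it exceeds a constant multiple of $\|\Delta\|_F^2$ with probability at least $1-\beta/6$. Two applications of Markov's inequality complete the proof. ∎

Now let $J=1$. Validity follows from claim 2 of Theorem 1, applied conditionally on the tuned features. It remains to bound the power for $f\in\mathcal P(C_0\rho_n)$.

**A good scale exists.** Let $m_*$ be the largest power of two not exceeding $\rho_n^{-1/s}$. It belongs to the search range for large $n$. For large $C_0$, Lemma 6 gives
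$$S_{m_*}\ge\frac{nC_0^2\rho_n^2}{16\sqrt2\,m_*^{(d+d_y)/2}}\ge\frac{C_0^2}{16\sqrt2}.$$

**A good scale is selected.** The variable $\hat S_m$ is unbiased for $S_m$. Conditioning on $\hat\Delta_m^{(1)}$ and using (3),
$$\operatorname{Var}\hat S_m\lesssim\frac{n^2M}\Lambda\cdot\frac{\|\Delta\|_F^2+1/n}{nM}\lesssim\frac{1+S_m}{M_y}.$$
Thus $|\hat S_m-S_m|>(1+S_m)/2$ has probability $\lesssim1/m$. These probabilities sum to $o(1)$ over the search range. With probability $1-o(1)$ we therefore have $S_{\hat m}\ge(S_{m_*}-2)/3$, which is as large as we wish when $C_0$ is large.

**The power at that scale.** Condition on such a value of $\hat m$, which is independent of part 3 of the training sample. The test uses $a=a_1/\|a_1\|_\infty$ and $b=b_1$. The density bound gives $\|\tilde a_1\|_2\lesssim\|a_1\|_2$ and $\|\tilde b_1\|_2\lesssim\|b_1\|_2$. Hence
$$\|a_1\|_\infty^2\,\Sigma\le K\|\tilde a_1\|_2^2\|\tilde b_1\|_2^2\lesssim v^2.$$
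On any cell, $|a_1|$ is at most twice the fraction of pairs in part 3 whose $X$ lies in that cell. Bernstein's inequality and a union bound give $\|a_1\|_\infty\lesssim1/M_x+(\log n)/n$ with probability $1-o(1)$.

On the event of Lemma 2 we also have $n^2\mu^2\gtrsim S_{\hat m}^2/M_x$. Consequently,
$$\frac1{\lambda_{n,\gamma}}=\frac{\|a_1\|_\infty^2(\Sigma+\gamma_n)}{n\mu^2}\lesssim\frac1{S_{\hat m}}+\frac{\log n}{M_x}+\frac{M_x\log^3n}{n^2}.$$
The last two terms tend to zero, because $\log^2n\le M_x\le n^{2d_x/(d+d_y)}$. Moreover $\kappa\le4/\sqrt{\gamma_n}=o(\sqrt n)$.

For large $C_0$, claim 1 of Theorem 1 now applies with $r=T_\alpha+1$ and $t=\log(12/\beta)$. It gives $\mathbb P_f(\hat\lambda_n>T_\alpha+1)\ge1-\beta-o(1)$, uniformly in $f$. Proposition 1 transfers the conclusion to the analytic kernels. ∎

## C Proof of Theorem 3

**Overview of the proof.** Lemma 3 bounds the projection of a random alternative onto any learned space of low-rank functions. Lemma 4 passes from population projections to empirical ones. It handles heavy tails by truncating the features on product sets, which preserves the rank bound. Lemma 5 shows that a test with small empirical projections has little power.

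### C.1 Notations

Fix nonzero $\varphi\in C_c^\infty((0,1)^{d_x})$ and $\psi\in C_c^\infty((0,1)^{d_y})$. Take both to be bounded by $1$ and odd under reflection of the first coordinate about $1/2$. Let $\varphi_c$ and $\psi_{c'}$ be their copies on the cells $c,c'$ at scale $m$, with unchanged height. Given $\rho$ and a small constant $c_2\in(0,1)$, put
$$m=\lfloor\rho^{-1/s}\rfloor,\qquad\eta=c_2m^{-s},\qquad g=\eta\sum_{c,c'}\theta_{cc'}\varphi_c\psi_{c'},$$
where the $\theta_{cc'}$ are independent uniform signs.

The density $1+g$ has uniform marginals, and $\|g\|_2=\eta\|\varphi\|_2\|\psi\|_2$. Since the supports are disjoint, $\|g\|_{H^j}\lesssim\eta m^j$ for integers $j$. Interpolation gives $\|g\|_{H^s}\lesssim c_2$. So for small $c_2$ and large $n$, we have $1+g\in\mathcal P(c_0\rho)$ with $c_0=c_2\|\varphi\|_2\|\psi\|_2$. Below, the training sample is drawn from $1+g$, and probabilities include the average over $\theta$.

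An *algebraic test of order $D$* consists of measurable maps $\mathbf a,\mathbf b$ into $\mathbb R^D$ and at most $D$ polynomials, of degree at most $D$, in the entries of $\sum_i\mathbf a(X_i)\mathbf b(Y_i)^\top$. Its decision is a function of their signs in $\{-,0,+\}$.

NFSIC is algebraic, of an order depending only on $J$. To see this, let $\mathbf a$ and $\mathbf b$ list the monomials of degree at most two in the $a_j$ and in the $b_j$, padded with zeros. Then $\hat{\mathbf u}$ and $\hat\Sigma$ are polynomials of the required kind. By (1), $\hat\lambda_n>r$ holds exactly when some principal minor of $r(\hat\Sigma+\gamma I)-n\hat{\mathbf u}\hat{\mathbf u}^\top$ is negative.

We will work with pairs of points $z=(x,y)$ and $z'=(x',y')$ under the uniform measure. Write $\tilde x=(x,x')$, $\tilde y=(y,y')$ and $g^\circ=g(z)-g(z')$. Let $\mathbf A(\tilde x)\in\mathbb R^{D'}$ list the monomials of degree at most $2D$ in $\mathbf a(x),\mathbf a(x')$, including the constant $1$. Define $\mathbf B(\tilde y)$ from $\mathbf b$ in the same way. For positive semidefinite $G$ and $H$, put
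$$E(G)=\{\tilde x:\mathbf A\mathbf A^\top\preceq G\},\qquad E'(H)=\{\tilde y:\mathbf B\mathbf B^\top\preceq H\}.$$
Note that $E(0)$ is empty. A *window* is a set $\Omega=(E(G)\setminus E(G'))\times E'(H)$. Its space is
$$\mathcal W_\Omega=\{1_\Omega\,\mathbf A^\top\Theta\mathbf B:\Theta\in\mathbb R^{D'\times D'}\}.$$
The members of this space are bounded. They have *rank* at most $D'$, meaning that each is a sum of $D'$ products of a function of $\tilde x$ and a function of $\tilde y$. Finally, set
$$\varpi=\sup\ \mathbb E\|\operatorname{Proj}_{\mathcal W_\Omega}g^\circ\|_2,$$
where the supremum is over windows chosen from $(\mathbf a,\mathbf b)$ and independent randomness.

### C.2 Bounding Population Projections

**Lemma 3 (What a low-rank space can learn).** *Suppose $\log n\le m\le n^{2/(4s+d)}$ and $\eta\le1/2$. Let $\mathcal W$ be a space of square-integrable functions of $(\tilde x,\tilde y)$, chosen from the training sample and independent randomness. Suppose it has dimension at most $N_0$ and its members have rank at most $N_1$. Reading $g$ as either $g(z)$ or $g(z')$, we have*
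$$\sqrt n\,\mathbb E\|\operatorname{Proj}_{\mathcal W}g\|_2\lesssim\sqrt{\frac{N_0n\eta^2}M}+n\eta^2\sqrt{\frac{\min(N_1,M_y)}{MM_y}}.$$
*The second term can be omitted if $\mathcal W$ is chosen without the training sample.*

*Proof.* The likelihood factorizes over cells. Given the training sample, the $\theta_{cc'}$ are therefore independent, with means
$$\bar\theta_{cc'}=\tanh\Big(\sum_{Z_i\in c\times c'}\operatorname{artanh}\big(\eta\varphi_c(X_i)\psi_{c'}(Y_i)\big)\Big).$$
Let $\bar g$ be the posterior mean of $g$. The functions $\varphi_c\psi_{c'}$ are orthogonal, with squared norms at most $1/M$. Applying Bessel's inequality to each element of an orthonormal basis of $\mathcal W$ gives
$$\mathbb E\|\operatorname{Proj}_{\mathcal W}(g-\bar g)\|_2^2\le N_0\eta^2/M.$$
If $\mathcal W$ does not use the training sample, the same computation under the prior bounds the projection of $g$ itself.

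It remains to treat $\bar g$. All cells have probability $1/M$, so the cell counts $N_{cc'}$ are independent of $\theta$. Given the counts, the $\bar\theta_{cc'}$ are independent. They are also symmetric, as one sees by reflecting the points in a cell and changing the sign of its $\theta_{cc'}$.

Given the counts and $\theta$, the summands defining $\bar\theta_{cc'}$ are independent and bounded by $2\eta$. Their means are at most $2\eta^2$ in absolute value. Hence $|\bar\theta_{cc'}|$ is at most the absolute centered sum plus $\min(1,2\eta^2N_{cc'})$, and the latter is at most $\eta\sqrt{2N_{cc'}}$. By Hoeffding's inequality, $\bar\theta_{cc'}$ is sub-Gaussian at scale $\eta\sqrt{N_{cc'}}$ given the counts. Lemma 12 and binomial tail bounds for the largest row, column and cell counts yield
$$\mathbb E\|\bar\theta\|_{\rm op}\lesssim\eta\sqrt{n/M_y+\log n}+\eta\sqrt{(n/M+\log n)\log n}\lesssim\eta\sqrt{n/M_y}.$$
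Here we used $M_x\ge\max(M_y,\log n)$ and $M_y\le n^{d/(4s+d)}$.

As an integral operator, $\bar g$ has rank at most $M_y$ and norm at most $\eta\|\bar\theta\|_{\rm op}/\sqrt M$. For $F\in\mathcal W$, von Neumann's trace inequality gives
$$|\langle\bar g,F\rangle|\le\|\bar g\|_{\rm op}\sqrt{\min(N_1,M_y)}\,\|F\|_2.$$
This produces the second term. ∎

### C.3 Bounding Empirical Projections

Fix an integer $L\ge2$ with $\eta n^{1/L}\to0$, which is possible because $\eta$ decays polynomially. Let $Z_i,Z_i'$ for $i\le n$ be uniform points, independent of each other and of everything above. Write $\Phi_i=\mathbf A(\tilde X_i)\otimes\mathbf B(\tilde Y_i)$.

For $I_0\subset\{1,\dots,n\}$, let $\mathcal V(I_0)=\{(\langle\Theta,\Phi_i\rangle)_{i\in I_0}:\Theta\}$. Let $\pi(I_0)$ be the Euclidean norm of the projection of $(g^\circ(Z_i,Z_i'))_{i\in I_0}$ onto $\mathcal V(I_0)$.

**Lemma 4 (Truncation on windows).** *Suppose $|I_0|/n$ is bounded away from zero. For each fixed $t>0$, uniformly over the choice of features,*
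$$\mathbb P(\pi(I_0)>t)\le4L\sqrt n\,\varpi/t+o(1).$$

*Proof.* Put $\hat Q=\sum_{i\in I_0}\Phi_i\Phi_i^\top$. Then
$$\pi(I_0)=\sup_\Theta\frac{\langle\Theta,\sum_{i\in I_0}g^\circ(Z_i,Z_i')\Phi_i\rangle}{(\Theta^\top\hat Q\Theta)^{1/2}}.$$

**Constructing the windows.** Draw independent auxiliary uniform sequences $\tilde X_i^*$ and $\tilde Y_i^*$. For $0\le l<L$, let $G_l$ be the sum of $\mathbf A\mathbf A^\top$ over the first $\lceil n^{l/L}\rceil$ points $\tilde X_i^*$. Define $H_l$ from $\mathbf B$ and the $\tilde Y_i^*$ in the same way. With $G_{-1}=0$, the windows
$$\Omega_l=(E(G_l)\setminus E(G_{l-1}))\times E'(H_{L-1-l}),\qquad0\le l<L,$$
are disjoint.

By Lemma 8, a fresh point misses $E(G_l)$ with probability $\lesssim n^{-l/L}$, and likewise for $E'(H_l)$. Consider a pair outside every window. Either it misses $E(G_{L-1})$, or for some $l$ it misses both $E(G_{l-1})$ and $E'(H_{L-1-l})$. The $x$ and $y$ variables are independent given the features, so this has probability $\lesssim n^{-1+2/L}$. By Cauchy–Schwarz, the indices outside every window contribute $\mathcal O_P(\eta n^{1/L})=o_P(1)$ to $\pi(I_0)$.

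**Comparing Gram matrices.** Fix $\Omega=\Omega_l$, and put $\Gamma=G_l\otimes H_{L-1-l}$ and $\nu=n^{1/(2L)}$. On $\Omega$ we have $\Phi\Phi^\top\preceq\Gamma$.

The matrix $\Gamma$ is a sum of at most $4n^{1-1/L}$ terms $\Phi^*\Phi^{*\top}$. Given the features, each $\Phi^*$ has the law of $\Phi_i$ and is independent of $\hat Q$. By Lemma 8, the sum of their leverages relative to $\hat Q$ has mean $\lesssim n^{-1/L}$. This sum is therefore at most $1/(2\nu)$ with probability $1-o(1)$, and in that case $\nu\Gamma\preceq\hat Q$.

Now condition on $\theta$, the features and the auxiliary sequences. Let
$$Q=|I_0|\,\mathbb E[\Phi\Phi^\top1_\Omega],\qquad\hat Q_\Omega=\sum_{i\in I_0}\Phi_i\Phi_i^\top1_\Omega(Z_i,Z_i'),\qquad Q_+=Q+\nu\Gamma.$$
Inverses are taken on the ranges of these matrices. The vectors $Q_+^{-1/2}\Phi_i1_\Omega$ have squared norms at most $1/\nu$, and their expected squared norms sum to at most $D'^2$. Hence
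$$\mathbb E\|Q_+^{-1/2}(\hat Q_\Omega-Q)Q_+^{-1/2}\|_F^2\le D'^2/\nu.$$
So $Q\preceq\hat Q+Q_+/2$ with probability $1-o(1)$. Combined with the preceding paragraph, this gives $Q\preceq2\hat Q+\nu\Gamma\preceq3\hat Q$ with probability $1-o(1)$.

**Bounding the contribution of a window.** Let $\mathbf s_l=\sum_{i\in I_0}(g^\circ1_\Omega)(Z_i,Z_i')\Phi_i$. This vector lies in the range of $Q$ almost surely. Under the same conditioning, its covariance is at most $4\eta^2Q$, and
$$|\langle\Theta,\mathbb E\mathbf s_l\rangle|\le\sqrt n\,\|\operatorname{Proj}_{\mathcal W_\Omega}g^\circ\|_2\,(\Theta^\top Q\Theta)^{1/2}.$$
Removing the conditioning gives $\mathbb E\|Q^{-1/2}\mathbf s_l\|\le\sqrt n\,\varpi+2\eta D'$. When $Q\preceq3\hat Q$, the window contributes at most $\sqrt3\|Q^{-1/2}\mathbf s_l\|$ to $\pi(I_0)$. Sum over $l$ and apply Markov's inequality at level $t/2$. ∎

### C.4 From Projections to Power

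**Lemma 5 (Power of algebraic tests).** *Let an algebraic test of order $D$ be chosen from the training sample, and fix $\epsilon>0$. Its rejection probabilities on a test sample from $1+g$ and on a uniform test sample differ by at most*
$$\epsilon+C(D,L,\epsilon)\sqrt n\,\varpi+o(1).$$

*Proof.* We will choose a small $\tau>0$ and then a large integer $\ell$. Put $p=2/\ell$.

**A coupling.** Let $I$ contain each index independently with probability $p$. For $i\notin I$, observe $Z_i$. For $i\in I$, draw a sign $\sigma_i$, and observe $Z_i$ if $\sigma_i=1$ and $Z_i'$ otherwise.

Uniform signs give a uniform sample. Suppose instead that the signs are conditionally independent with means $\delta_i=g^\circ(Z_i,Z_i')/p$, which lie in $[-1,1]$ for large $n$. Since $\int g=0$, the selected point has density $1+g/p$. The observations are then i.i.d. with density $1+g$.

Let $\mathcal G$ be generated by all variables other than the signs. Given $\mathcal G$, each polynomial of the test becomes a polynomial $q(\sigma)$. It has degree at most $D$ in the entries of $\sum_{i\in I}\sigma_i\Psi_i$, where
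$$\Psi_i=\tfrac12\big(\mathbf a(X_i)\mathbf b(Y_i)^\top-\mathbf a(X_i')\mathbf b(Y_i')^\top\big).$$
Let $\bar q$ and $\operatorname{sd}(q)$ be its mean and standard deviation under uniform signs.

**Concentration under uniform signs.** Two independent uniform sign vectors $\sigma,\sigma'$ produce a uniform sample and a copy in which each point is redrawn independently with probability $1/\ell$.

The same pair of samples can be generated by the usual reduction from noise sensitivity to average sensitivity (see Diakonikolas et al., 2014). Assign the indices at random to $\ell$ blocks, and draw two candidate points per index. Select candidates with one uniform sign per block, and then flip the sign of a random block. Given the blocks and the candidates, the polynomial has degree at most $D$ in the block signs. With $\mathrm{St}$ as in Lemma 7, it follows that
$$\mathbb P\big(|q(\sigma')-q(\sigma)|>\tau|q(\sigma)|\big)\le\mathrm{St}_D(\ell,\tau).$$

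Given $\mathcal G$, Lemma 13 shows that $|q(\sigma')-q(\sigma)|\ge\operatorname{sd}(q)/2$ with probability at least $\zeta_D$. By Chebyshev's inequality, $|q(\sigma)|\le|\bar q|+\sqrt{2/\zeta_D}\operatorname{sd}(q)$ with probability at least $1-\zeta_D/2$. Take $\tau\le\frac14\sqrt{\zeta_D/2}$. If $\operatorname{sd}(q)>4\tau|\bar q|$, these two events together imply the event in the last display. Therefore
$$\mathbb P\big(\operatorname{sd}(q)>4\tau|\bar q|\big)\le2\,\mathrm{St}_D(\ell,\tau)/\zeta_D.\tag{4}$$

**Concentration under biased signs.** Expand $F=(q-\bar q)^2=\sum_{I'\subset I}\hat F(I')\prod_{i\in I'}\sigma_i$. Its mean under the biased signs is $\operatorname{sd}(q)^2+\sum_{l=1}^{2D}F_l$, where
$$F_l=\sum_{|I'|=l}\hat F(I')\prod_{i\in I'}\delta_i.$$
By Lemma 13, $\|F\|_2\le3^D\operatorname{sd}(q)^2$.

Write $F=P(\sum_i\sigma_i\Psi_i)$ with $\deg P\le2D$. Taylor's formula gives
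$$\hat F(I')=\Big[\prod_{i\in I'}\tanh\langle\Psi_i,\nabla\rangle\prod_{i\in I}\cosh\langle\Psi_i,\nabla\rangle\,P\Big](0),$$
where all power series terminate. So for distinct indices, $\hat F(\{i_1,\dots,i_l\})$ is one fixed polynomial, of degree at most $2D$, evaluated at $\Psi_{i_1},\dots,\Psi_{i_l}$. Each monomial of degree at most $2D$ in $\Psi_i$ is a linear function of $\Phi_i$. For disjoint $I_1,\dots,I_l\subset I$, the array of coefficients indexed by $I_1\times\dots\times I_l$ therefore belongs to $\mathcal V(I_1)\otimes\dots\otimes\mathcal V(I_l)$. By Parseval's identity its Euclidean norm is at most $\|F\|_2$. Hence
$$U:=\sum_{i_1\in I_1,\dots,i_l\in I_l}\hat F(\{i_1,\dots,i_l\})\,\delta_{i_1}\cdots\delta_{i_l}\quad\text{satisfies}\quad|U|\le\|F\|_2\prod_{j=1}^l\frac{\pi(I_j)}p.$$

Give each index in $I$ an independent uniform label in $\{\pm1\}^l$. Let $I_1,\dots,I_l$ be the classes of $l$ fixed distinct labels. Given $\mathcal G$, the variable $U$ is a polynomial of degree at most $l^2$ in the label bits, with mean $l!\,2^{-l^2}F_l$. By Lemma 13, $|U|\ge l!\,2^{-l^2-1}|F_l|$ with conditional probability at least $\zeta_{l^2}$.

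Suppose that $\mathbb P(\max_j\pi(I_j)>p\mid\mathcal G)<\zeta_{l^2}$. Then some labeling satisfies both this lower bound and $|U|\le\|F\|_2$, and so $|F_l|\le2^{l^2+1}\|F\|_2$.

Each $I_j$ is independent of $\theta$ and the data, and has size at least $np2^{-l-1}$ with probability $1-o(1)$. Lemma 4 and Markov's inequality therefore show that the supposition holds for all $l\le2D$, outside an event of probability $C(D,L,\ell)\sqrt n\,\varpi+o(1)$. When it holds,
$$\mathbb E_{\rm biased}\big[(q-\bar q)^2\mid\mathcal G\big]\le C_D\operatorname{sd}(q)^2,\tag{5}$$
where $C_D\ge1$ depends only on $D$.

**Comparing the decisions.** Suppose that (5) holds and that $\operatorname{sd}(q)\le4\tau|\bar q|$. If $\bar q=0$, then $q$ vanishes identically. Otherwise, under either law of the signs, $q$ has the sign of $\bar q$ except with conditional probability at most $16C_D\tau^2$. Take a union bound over the polynomials of the test and use (4). The two rejection probabilities then differ by at most
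$$C_D'\big(\tau^2+\mathrm{St}_D(\ell,\tau)\big)+C(D,L,\ell)\sqrt n\,\varpi+o(1).$$
Choose $\tau$ small, and then choose $\ell$ large by Lemma 7. ∎

### C.5 The Three Cases

By validity, the rejection probability on a uniform test sample is at most $\alpha+o(1)$. Apply Lemma 5 with $\epsilon/2$. It suffices to prove $\sqrt n\,\varpi\lesssim c_2$ and then take $c_2$ small, since the least power is at most the average power over $\theta$.

**Case 1.** Here $n\eta^2\lesssim c_2^2\sqrt{MM_y}$. Lemma 3, with $N_0=D'^2$ and $N_1=D'$, gives $\sqrt n\,\varpi\lesssim c_2$.

**Case 2.** Here $n\eta^2\lesssim c_2^2M$, and only the first term of Lemma 3 is present. Again $\sqrt n\,\varpi\lesssim c_2$.

To attain this rate, take $m=\lfloor n^{1/(2s+d)}\rfloor$ and $\gamma_n=(\log n)/n$. Give $a$ and $b$ independent cell values uniform on $[-1,1]$. Then $u^2$ is a quartic polynomial in these values, with mean $\|\Delta\|_F^2/9$, and $\Sigma+\gamma_n\le17$. For $f\in\mathcal P(C_0\rho)$ and large $C_0$, Lemmas 6 and 11 give $\lambda_{n,\gamma}\gtrsim C_0^2$ with probability at least $1-\beta/2$. Theorem 1 now gives the level and the power.

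**Case 3.** Consider the sets $\{z:\pm F(z,z')>t\}$, where $F$ ranges over all window spaces of all Gaussian features, and $z',t$ are arbitrary. They are defined by one formula in the real exponential field, with finitely many real parameters. By Lemma 15, they form a class whose VC dimension $V$ depends only on $J$ and $d$.

Draw an independent uniform point $z_{cc'}$ in each cell, and put $w_{cc'}=(\varphi_c\psi_{c'})(z_{cc'})$. Let $\chi$ be the maximum of $|\sum_{\mathcal T}\theta_{cc'}w_{cc'}|/\sqrt{|\mathcal T|}$ over the nonempty traces $\mathcal T$ of the class on these points. By Sauer's lemma there are at most $(M+1)^V$ traces. Hoeffding's inequality then gives $\mathbb E\chi^2\lesssim\log M$.

Fix $F$ and $z'$, and write $F_{cc'}=F(z_{cc'},z')$. Integrating over level sets,
$$\Big|\sum\theta_{cc'}w_{cc'}F_{cc'}\Big|\le\chi\sum_\pm\int_0^\infty\sqrt{\#\{\pm F_{cc'}>t\}}\,dt\le2\chi\sqrt{1+\log M}\Big(\sum F_{cc'}^2\Big)^{1/2}.$$
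The last step uses decreasing rearrangement, the bound $\sqrt i-\sqrt{i-1}\le i^{-1/2}$, and Cauchy–Schwarz. Averaging over the points and over $z'$ gives, simultaneously for all $F$,
$$|\langle g,F\rangle|\le2\eta\sqrt{(1+\log M)/M}\ \mathbb E[\chi^2\mid\theta]^{1/2}\,\|F\|_2.$$
The same argument applies to $g(z')$. Hence $\sqrt n\,\varpi\lesssim\eta\sqrt{n/M}\,\log M\lesssim c_2$. ∎

## D Proof of Theorem 4

Put $m_0=\rho_{n,J}^{-1/s}$ and $m=\lfloor m_0\rfloor$. By the definition of $\rho_{n,J}$,
$$n^2\rho_{n,J}^4=\max\{m_0^{d+d_y}/J,\ m_0^d\}\asymp\frac{MM_y}{\min(J,M_y)}\asymp M\Lambda.\tag{6}$$
For any features, identity (2) holds for $T$ with $W=\sum_j\tilde a_j\tilde b_j$. Under a product density $f$, the variables $W(X_i,Y_{i'})$ are orthogonal for distinct ordered pairs $(i,i')$. Therefore
$$\operatorname{Var}_f(T)=\|W\|_{L^2(f)}^2/(n-1).\tag{7}$$

*Proof of claim 1.* Use the features of Appendix B.1, with each $a_j$ divided by $J$, and set $t=v\sqrt{K/(\alpha(n-1))}$. Under a product measure, centering in both variables is an orthogonal projection. So (7) shows that the test is variance-calibrated.

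Let $f\in\mathcal P(C_0\rho_{n,J})$ with $C_0$ large. Lemma 6 and (6) give $S_m\gtrsim C_0^2$. Given the features, $T$ is a second-order U-statistic with mean $\mu$. Its kernel has second moment at most $4K^2v^2$, so $\operatorname{Var}_f(T)\le8K^2v^2/n$. Lemma 2 and Chebyshev's inequality give power at least $1-\beta$. ∎

*Proof of claim 2.* Use the prior of Appendix C.1 with $\rho=\rho_{n,J}$. Its marginals are uniform, so $W$ does not depend on $\theta$ once the features are given. If $W=0$, the test almost surely accepts. Otherwise (7) gives $t^2\ge\|W\|_2^2/(\alpha n)$.

Under $1+g$ we have $\mathbb ET=\langle g,W\rangle$. The average in (2) has variance at most $(1+\eta)\|W\|_2^2/n$. By degeneracy, $\mathbb EU^2\le2\|W\|_2^2/(n(n-1))$. The conditional power is thus at most
$$\min\{1,\ \mathbb ET^2/t^2\}\le\alpha+o(1)+\sqrt n\,|\langle g,W\rangle|/\|W\|_2.$$
Apply Lemma 3 to the span of $W$, with $N_0=1$ and $N_1=J$. By (6), the last term has mean $\lesssim c_2$. Taking $c_2$ small completes the proof. ∎

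## E Helper Lemmas

**Lemma 6 (Binning preserves the signal).** *There is $C=C(s,d)$ such that, if $\|g\|_{H^s}\le R$ and $\|g\|_2\ge CRm^{-s}$, then $M\|\Delta\|_F^2\ge\|g\|_2^2/16$.*

*Proof.* Let $\Pi$ average over cells, so that $M\|\Delta\|_F^2=\|\Pi g\|_2^2$. For $s\le1$, the ordinary or fractional Poincaré inequality gives $\|g-\Pi g\|_2\lesssim Rm^{-s}$. For $s>1$, interpolation gives
$$\|g-\Pi g\|_2\lesssim m^{-1}\|g\|_{H^1}\lesssim\|g\|_2^{1-1/s}(Rm^{-s})^{1/s}.$$
In both cases the error is at most $\frac34\|g\|_2$ when $C$ is large. ∎

The next lemma is a qualitative form of the stability studied by Kane (2014) and Kabanets et al. (2017). We give a short proof from Lemma 14.

**Lemma 7 (Relative stability of polynomials).** *Let $\sigma\in\{\pm1\}^\ell$ and $i\in\{1,\dots,\ell\}$ be independent and uniform. Let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Define*
$$\mathrm{St}_k(\ell,\tau)=\sup_{\deg P\le k}\mathbb P\big(|P(\sigma^i)-P(\sigma)|>\tau|P(\sigma)|\big).$$
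*For fixed $k$ and $\tau>0$, we have $\mathrm{St}_k(\ell,\tau)\to0$ as $\ell\to\infty$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Take $P$ multilinear, and write $P_j=\partial_jP$. Call $i$ *bad* if $2|P_i(\sigma)|>\tau|P(\sigma)|$. For an independent uniform index $j$, Jensen's inequality and symmetry give
$$\mathbb P(i\text{ bad})^2\le\mathbb P(i,j\text{ bad})\le2\,\mathbb P\big(j\text{ bad},\ |P_i(\sigma)|\ge|P_j(\sigma)|\big).$$
On the last event, put $z=P(\sigma)/P_j(\sigma)$ and $z'=P(\sigma^i)/P_j(\sigma)$. Then $|z|<2/\tau$ and $|z-z'|\ge2$. So there is an integer $t$ between $z$ and $z'$, at distance at least $1/2$ from both, with $|t|\le t_0:=2/\tau+2$.

Outside an event of probability $\mathrm{St}_{k-1}(\ell,1/(4t_0))$, we also have $|P_j(\sigma^i)/P_j(\sigma)-1|\le1/(4t_0)$. Then $P-tP_j$ has strictly opposite signs at $\sigma$ and $\sigma^i$. Applying Lemma 14 for each fixed $j$ and $t$ gives
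$$\mathrm{St}_k(\ell,\tau)^2\le2\,\mathrm{St}_{k-1}(\ell,1/(4t_0))+4(2t_0+1)\,\ell^{-2^{-k}},$$
which tends to zero. ∎

**Lemma 8 (Leverage of a fresh vector).** *Let $\Phi_0,\dots,\Phi_N$ be i.i.d. in $\mathbb R^k$, and put $Q=\sum_{i=1}^N\Phi_i\Phi_i^\top$. The leverage $h=\Phi_0^\top(Q+\Phi_0\Phi_0^\top)^\dagger\Phi_0$ has mean at most $k/(N+1)$. If $h\le1/2$, then $\Phi_0\Phi_0^\top\preceq2hQ$.*

*Proof.* The $N+1$ leverages are exchangeable, and their sum is the rank of $Q+\Phi_0\Phi_0^\top$. Cauchy–Schwarz gives $\Phi_0\Phi_0^\top\preceq h(Q+\Phi_0\Phi_0^\top)$, which yields the second claim. ∎

## F External Lemmas

**Lemma 9 (Rio, 2009, Theorem 2.1).** *Martingale differences $d_i$ satisfy $\|\sum_id_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ for $p\ge2$.*

**Lemma 10 (Maurer and Pontil, 2009, Theorem 10).** *Let $V_n$ be the unbiased sample variance of $n\ge2$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$. Then $\mathbb P\big(|\sqrt{V_n}-\sigma|>\sqrt{2t/(n-1)}\big)\le2e^{-t}$.*

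**Lemma 11 (Carbery and Wright, 2001, Theorem 8).** *Let $Q$ be a nonzero polynomial of degree at most $k$, evaluated at a uniform point of a cube. Then $\mathbb P(|Q|\le t\,\mathbb E|Q|)\le Ckt^{1/k}$ for all $t>0$, where $C$ is universal.*

**Lemma 12 (Bandeira and van Handel, 2016, Corollary 3.3).** *Let an $N\times N'$ matrix $X$ have entries $b_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent, centered and uniformly sub-Gaussian. Then*
$$\mathbb E\|X\|_{\rm op}\lesssim\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\max_{ij}|b_{ij}|\sqrt{\log\min(N,N')}.$$

**Lemma 13 (Bonami's inequality; O'Donnell, 2014, Chapter 9).** *A polynomial $U$ of degree at most $k$ in independent uniform signs satisfies $\|U\|_4\le3^{k/2}\|U\|_2$. By the Paley–Zygmund inequality, it follows that $\mathbb P(|U|\ge\|U\|_2/2)\ge\zeta_k:=9^{-k}/2$.*

**Lemma 14 (Diakonikolas et al., 2014, Theorem 1.2 of the arXiv version).** *In the notation of Lemma 7, every polynomial $P$ of degree at most $k$ satisfies $\mathbb P(P(\sigma)P(\sigma^i)<0)\le2\ell^{-2^{-k}}$.*

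**Lemma 15 (Wilkie, 1996; Laskowski, 1992).** *Fix a first-order formula in $(\mathbb R,+,\cdot,<,\exp)$. The family of subsets of $\mathbb R^d$ obtained by varying its real parameters has finite VC dimension.*
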